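# Time and Memory of the Adversary in the Noise-Free Multi-armed Bandit Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-armed, $T$-round bandit game with a lossless arm when the adversary has only $S$ bits of memory. Let $T$ be at least a large constant times $K$. Suppose that $S$ is at least a large constant times $\log^3T$ and that $ST$ is at most a small constant times $K^2$. We show that the largest expected loss that can be forced is $K-1-\tilde\Theta(K^2/(ST))$ if the adversary is fixed before the player, and $K-1-\tilde\Theta(K/\sqrt{ST}+K^2/(S^2T))$ if it may depend on the player's strategy. On the other hand, $O((K^2/T+\log T)\log K)$ bits suffice to force $K-1-O((K+\log T)/T)$.

**Keywords:** Online learning · Bandit problem · Time–space tradeoff

## 1 Introduction

This paper asks how much memory an adversary needs in the noise-free version of the adversarial bandit problem [1], in which one of $K$ arms never has a loss. A player who abandons each arm at its first loss suffers at most $K-1$. Nakamura, Helmbold and Warmuth [8] showed that an adaptive adversary can force expected loss $K-1-O(K^3/T)$ in $T\ge K(K-1)/2$ rounds. In [9] they allowed several lossless arms and showed that the order $1/T$ is tight for fixed $K$. The adversary of [8] knows the player's strategy and is explicitly granted unlimited space. We know of no earlier bound on how far this requirement can be reduced.

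Memory bounds for bandits usually concern the learner, as in [2]. The closest work is on mirror games [5], low-memory card dealers [7] and finding an item missing from a stream [4,12], where a machine with little memory must name unused items. Our adversary must keep one arm unused, but it must also make the player run into almost all of the others within $T$ rounds. This leads to a tradeoff between time and memory.

Call the difference between $K-1$ and the forced loss the *deficit*. Let $T\ge CK$, $S\ge C\log^3T$ and $ST\le cK^2$, for a large constant $C$ and a small constant $c$. In this range we determine the best deficit of an $S$-bit adversary up to powers of $\log K$. It is $K^2/(ST)$ if one adversary must face all players. It is $K/\sqrt{ST}+K^2/(S^2T)$ if the adversary may depend on the player, as in [8]. The second term comes from a player who deliberately returns to lossy arms.

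We also locate a threshold. For $CK\le T\le K^2/\log K$, a deficit below $1$ requires $\Omega(K^2/T)$ bits, while $O((K^2/T)\log K)$ bits already give deficit $O(K/T)$. Finally, an adversary whose loss vectors never decrease, like that of [8], needs $\Omega(K)$ bits for a bounded deficit, however large $T$ is.

## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$ and $\lambda=\lceil\log_2T\rceil$, and $\mathbb 1_Z$ is the indicator vector of a set $Z$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. We assume $K\ge2$ and $S\ge1$. For a sum $Y$ of independent Bernoulli variables with mean $\mu$, we use the usual Chernoff bounds and

$$\mathbb E\,e^{\mu/2-Y}\le1,\qquad \mathbb E\,e^{Y-2\mu}\le1. \tag{1}$$

In round $t\in[T]$ the adversary selects $\boldsymbol\ell_t\in[0,1]^K$. The player selects an arm $i_t$, possibly at random, and then observes and suffers $\ell_{t,i_t}$. An arm is *attacked* in a round if its loss is positive, and *hit* if it is both attacked and chosen. The player's loss is at most the number of hits. The player's *view* consists of its own randomness and its observations so far. Its resources are unlimited.

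An *$S$-bit adversary* is a randomized automaton with at most $2^S$ states, as in the random tape model of [4]. The state $q_t$ determines $\boldsymbol\ell_t$. The state $q_1$ is random, and $q_{t+1}$ is drawn from a distribution determined by $(q_t,i_t)$. The automaton may depend arbitrarily on $K$ and $T$, but everything it retains about the past must be in its state.

A *run* is a sequence $q_1,i_1,\dots,q_T,i_T,q_{T+1}$ in which the arms are arbitrary and the initial state and all transitions have positive probability. We require every run to leave some arm unattacked. Requiring this only against the actual player would change nothing, since a player can, with arbitrarily small probability, choose all its arms uniformly at random.

The deficits of *informed* and *uninformed* adversaries are

$$\Delta_I=K-1-\inf_{\text{player}}\ \sup_{\text{adversary}}\mathbb E\sum_{t=1}^T\ell_{t,i_t},\qquad 
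\Delta_U=K-1-\sup_{\text{adversary}}\ \inf_{\text{player}}\mathbb E\sum_{t=1}^T\ell_{t,i_t},$$

where the adversaries have $S$ bits. Clearly $0\le\Delta_I\le\Delta_U\le K-1$.

A player *sticks through* a list of arms by choosing each arm in turn until it is hit.

*Example 1.* After each of the first $K-1$ rounds without a hit, let the adversary attack the arm just chosen for one round. This takes $O(\log K)$ bits. It forces loss $K-1$ in $2(K-1)$ rounds on a player who sticks through all arms in any order. It forces nothing on a player who alternates between two arms. Against general players attacks have to persist, and the attacked arms occupy memory while they do.

## 3 Adversary's Strategies

Both strategies keep attacking an arm until the player runs into it, as in [8]. They imitate the following *marking process* with rate $p$. Every arm has a bit, and the bits are initially independent Bernoulli($p$) variables. An arm whose bit is $1$ is *marked* and has loss $1$, and the other arms have loss $0$. After each round the bit of the chosen arm is redrawn. Since a bit is replaced as soon as it is seen, the current bits are independent Bernoulli($p$) variables given the view.

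An adversary *halts* by entering an absorbing state with loss vector $\mathbf 0$. Halting tests are part of the transition, so an oversized list is never stored.

**Algorithm 1.** Mark&Count$[p,w]$

> Draw the initial bits. Let $P$ be the list of marked arms, and set $M\leftarrow|P|$.
>
> For $t=1,\dots,T$:
> 1. If $M\ge K$ or $|P|>w$, halt.
> 2. Set $\boldsymbol\ell_t\leftarrow\mathbb 1_P$ and observe $i_t$.
> 3. Redraw the bit of $i_t$ and update $P$. If the bit changes from $0$ to $1$, increase $M$ by $1$.

The counter $M$ is at least the number of arms ever marked, so some arm remains unattacked.

The second strategy cannot afford to store all marks. It has parameters $\rho\in(0,1]$ and $D\in[K]$, and a set $V\subseteq[K]$ built into the automaton. Arms outside $V$ are given up at once. Assume $T\ge48K$, and put

$$p=24\rho K/T\le1/2,\qquad \mu=p\rho K.$$

The *levels* are the numbers $J\in\{D,2D,4D,\dots\}$ with $J\le K$. Let $\gamma_J$ be the largest power of two that is at most $1/(14(J+\mu))$. Embed $[K]$ in a field whose size $q\in[64K,128K)$ is a power of two. A *guard* of level $J$ is a set

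$$G=\{a\in[K]:\alpha a+\beta\in Q_J\},$$

where $Q_J$ is a fixed set of $\gamma_Jq$ field elements, and $\alpha\ne0$ and $\beta$ are independent and uniform. A guard takes $O(\log K)$ bits to store and has at most $128\gamma_JK$ arms. It contains a given arm with probability $\gamma_J$, and a given pair with probability at most $\gamma_J^2$. An arm is *guarded* if it lies in $V$ and in some current guard. Let $w=\lceil C\lambda(pK/D+1/\rho)\rceil$.

**Algorithm 2.** Mark&Guard$[V,\rho,D]$

> Independently draw $\lceil64\lambda/(\gamma_J\rho J)\rceil$ guards of each level $J$. Set $c_G\leftarrow|G\cap V|$ for each guard. The rate is initially $p$.
>
> For $t=1,\dots,T$:
> 1. If $t=\lfloor T/2\rfloor+1$, change the rate to $1/2$ and discard the guards of levels $J<\rho K/2$.
> 2. If $t\in\{1,\lfloor T/2\rfloor+1\}$, draw new bits for all guarded arms. Otherwise redraw the bit of $i_{t-1}$ if it is guarded. Whenever a $1$ is drawn, decrease $c_G$ by $1$ for every guard containing that arm.
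> 3. If no guard has $c_G>0$, or more than $w$ guarded arms are marked, halt.
> 4. Give loss $1$ to the arms outside $V$. Give each guarded arm its bit as its loss. Give all other arms one common, newly drawn bit as their loss. Observe $i_t$.

If $c_G>0$, then some arm of $G\cap V$ has never been attacked. So this strategy also leaves an arm unattacked, although it need not know which. Counting on randomly hashed subsets is an idea from algorithms for finding duplicates in streams [6]. The common bit in Step 4 makes guarded and unguarded arms of $V$ look alike to the player.

## 4 Lower Loss Bounds

**Lemma 2.** *Suppose that $p=8(K+8\lambda)/T\le1/2$, and let $w=\lceil6pK+4\lambda\rceil$. Then Mark&Count$[p,w]$ uses $O((K^2/T+\lambda)\log K)$ bits and forces expected loss at least $K-1-3p$ on every player.*

*Proof.* The memory bound is immediate. Consider the marking process and its counter without halting. Call a round *open* if $M<K$ at its start.

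Call an arm *charged* unless it was hit the last time it was chosen. Let $u$ be the number of charged arms, and let $h$ be the number of past hits on arms that were charged at the time. Given the view, $M$ is distributed as $h+\mathrm{Bin}(u,p)$.

Put $j=K-h$ and $r=u-j$, so that initially $(j,r)=(K,0)$. A hit on a charged arm decreases $j$ by one. A round without a hit on an uncharged arm increases $r$ by one. There are no other changes.

Let $N_r$ be the number of successes before the $(r+1)$st failure in Bernoulli($p$) trials. Then

$$\Pr\{M<K\mid\text{view}\}=\Pr\{\mathrm{Bin}(j+r,p)\le j-1\}=\Pr\{N_r\le j-1\}.\tag{2}$$

Define $\Phi(j,r)=\mathbb E\max\{j-1-N_r,0\}$. The difference $N_{r+1}-N_r$ is independent of $N_r$ and has mean $p/(1-p)$. Hence

$$\Phi(j,r)-\Phi(j-1,r)=\Pr\{N_r\le j-2\},\qquad
\Phi(j,r)-\Phi(j,r+1)\le\frac p{1-p}\Pr\{N_r\le j-2\}.$$

So, whichever arm is chosen, the expected decrease of $\Phi$ given the view is at most $p\Pr\{N_r\le j-2\}$.

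If the chosen arm is charged, the probability that the round is an open hit is $p\Pr\{\mathrm{Bin}(u-1,p)\le j-2\}=p\Pr\{N_r\le j-2\}$. If it is uncharged, this probability is $p\Pr\{N_r\le j-1\}$. In both cases it is at least the expected decrease of $\Phi$.

We have $\Phi(K,0)\ge K-1-2p$, and (2) gives $\Phi\le K\Pr\{M<K\mid\text{view}\}$. Summing over the rounds, the expected number of open hits is at least

$$K-1-2p-K\Pr\{M<K\text{ after round }T\}.$$

There are at least $T/4$ rounds without a hit, except with probability $e^{-T/8}\le T^{-2}$. The bits drawn after the first $\lceil T/4\rceil$ such rounds are independent and are all added to $M$. Their sum has mean at least $2(K+8\lambda)$, so it is below $K$ with probability at most $e^{-2\lambda}\le T^{-2}$.

Finally, $|P|$ is distributed as $\mathrm{Bin}(K,p)$ in each round. It ever exceeds $w$ with probability at most $T2^{-w}\le T^{-3}$, and this event costs at most $T$ hits. These errors total at most $(2K+1)/T^2\le p$. □

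**Lemma 3.** *Let $T\ge48K$ and $\rho D\ge C\lambda$. For every $V$, Mark&Guard$[V,\rho,D]$ uses*

$$O\!\left(\frac{\lambda^3}{\rho}+\frac{\lambda^2\rho K^2}{TD}\right)\tag{3}$$

*bits. If $V$ contains each arm independently with probability $\rho$, then every player chosen independently of $V$ has expected loss at least $K-1-D$.*

*Proof.* Level $J$ has $O(\lambda(J+\mu)/(\rho J))$ guards, so there are $O(\lambda^2/\rho+\lambda pK/D)$ guards in all. The adversary stores the guards, their counters, at most $w$ marked arms, the time and one bit. This gives (3).

Define an *ideal game* with no guards and no halting. Arms outside $V$ always have loss $1$. The arms of $V$ follow the marking process with rate $p$ in the first $\lfloor T/2\rfloor$ rounds. Then all bits are redrawn, and the rate is $1/2$ from that point on, including this redrawing.

Draw the guards independently of the ideal game, and compute their counters from it. The bit of an unguarded arm is seen at most once and affects nothing else, so it may as well be drawn in the round in which it is seen. Hence the real game can be coupled to have the same view, guarded bits and counters as the ideal game until it halts.

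Since $\rho K\ge\rho D\ge C\lambda$, Chernoff bounds show that the ideal game has all the following properties, except with probability $T^{-2}$.

- **(a)** $|V|\le2\rho K$.
- **(b)** The first half has more than $K$ hits, or at least $3\rho K$ hits in $V$. Indeed, with at most $K$ hits, at least $T/4$ of its rounds are spent in $V$. Their outcomes are successive Bernoulli($p$) trials, and $pT/4=6\rho K$.
- **(c)** The second half has more than $K$ hits. Each of its rounds is a hit with conditional probability at least $1/2$.
- **(d)** In each round of the first half, at most $6\mu+D$ arms of $V$ are marked. Their number is distributed as $\mathrm{Bin}(K,\rho p)$.
- **(e)** In each round that starts with $j\ge D$ unhit arms, at least $\rho j/8$ arms of $V$ have never been marked.

To see (e), condition on the view. An unhit arm that has been chosen lies in $V$, and the unchosen arms lie in $V$ independently with probability $\rho$. Each arm has had at most two bits that the player has not seen. So the unhit arms are independently in $V$ and never marked, each with probability at least $\rho/4$.

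Fix an ideal game satisfying (a)–(e), and a round that starts with at most $K-D$ hits. Let $j$ be the number of unhit arms and $f$ the number of repeated hits. Then $K-j+f\le K-D$, so $j\ge f+D$. Choose the level $J$ with $J\le j<2J$. Let $W$ be the set of arms of $V$ for which a $1$ has been drawn at least twice.

In the first half, an arm of $W$ has been hit twice or is currently marked. By (d), $|W|\le f+6\mu+D\le2J+6\mu$. In the second half, (a) and (b) give $f\ge\rho K$. Hence $J>\rho K/2$, so level $J$ has not been discarded, and $|W|\le|V|\le4J$. In both cases $|W|\le6(J+\mu)$.

By (e), there is a set $U$ of $\lceil\rho J/8\rceil\le J$ arms of $V$ that have never been marked. A guard that contains exactly one arm of $U$ and none of $W$ has a positive counter. For a guard of level $J$, this has probability at least

$$|U|\gamma_J\bigl(1-\gamma_J(|U|+|W|)\bigr)\ge\gamma_J\rho J/16.$$

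So all guards of this level fail in this round with probability at most $e^{-4\lambda}\le T^{-4}$.

It remains to bound the list. The guards of level $J$ cover $O(\lambda K/(\rho J))$ arms. Thus all guards cover $O(\lambda K/(\rho D))$ arms in the first half and $O(\lambda/\rho^2)$ in the second. Given the guards, the number of marked guarded arms in a round is binomial, with mean $O(\lambda pK/D)$ or $O(\lambda/\rho)$ respectively. It exceeds $w$ with probability at most $T^{-4}$.

By a union bound and (c), the real game has more than $K-D$ hits with probability at least $1-1/T$. The expected loss is therefore at least $(K-D)(1-1/T)\ge K-1-D$. □

**Theorem 4.** *If $T\ge16(K+8\lambda)$ and $S\ge C(K^2/T+\lambda)\log K$, then*

$$\Delta_U\le24(K+8\lambda)/T.\tag{4}$$

*If $T\ge48K$ and $S\ge C\lambda^3$, then*

$$\Delta_U=O\!\left(\lambda+\frac{\lambda^2K^2}{ST}\right),\qquad
\Delta_I=O\!\left(\lambda+\frac{\lambda^{3/2}K}{\sqrt{ST}}+\frac{\lambda^5K^2}{S^2T}\right).\tag{5}$$

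*Proof.* Bound (4) is Lemma 2. For each bound in (5), let $D$ be a large constant times the expression in parentheses, rounded up. We may assume $D\le K$.

For $\Delta_U$, use Lemma 3 with $\rho=1$, so that $V=[K]$. For $\Delta_I$, take $\rho=C'\max\{\lambda^3/S,\lambda/D\}$, where $C'$ is a large constant fixed before the constants in $D$ and in the hypothesis on $S$. Then $\rho\le1$ and $\rho D\ge C'\lambda$. In both cases the memory (3) is at most $S$. For each player, some fixed $V$ does at least as well as a random one, and an informed adversary may use that $V$. □

## 5 Player's Strategies and Upper Loss Bounds

All our players start with a *sweep*. Each arm is put into a set $A$ independently with probability $1/2$, and the remaining arms form the reserve $B$. While $A$ has an unhit arm, the player chooses one uniformly at random in each round.

The players finish by sticking through the unhit arms, with some set $B'\subseteq B$ placed last in uniformly random order. Suppose that $L$ arms of $B'$ have never been attacked when this phase begins. Then, conditionally on the past,

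$$\mathbb E[\text{number of distinct arms hit in the game}]\le K-\frac{|B'|+1}{L+1}.\tag{6}$$

Indeed, the player never passes a lossless arm. If $L\ge1$, neither the last of these $L$ arms nor any later arm is hit, and the expected number of such arms is $(|B'|+1)/(L+1)$. If $L=0$, a lossless arm precedes all of $B'$.

We analyze the sweep with Sellke's construction for epidemics [11]. Let $\theta_a=0$ for $a\in B$, and let $\theta_a$ be exponential with mean $1$ for $a\in A$. These thresholds are independent, and $\Pr\{\theta_a>x\}=e^{-x}/2$ for $x\ge0$.

Let time be continuous, with each loss vector in force until the player's next choice. For every arm $a$, its *exposure* $X_s(a)$ is the length of time in $[0,s]$ during which it is attacked. An unhit arm of $A$ that is not attacked is chosen when its own rate-one Poisson clock rings. One that is attacked is chosen, and so hit, when its exposure reaches $\theta_a$. By memorylessness, every unhit arm of $A$ is chosen at rate one, so the rounds have the correct distribution. At time $s$ the unhit arms of $A$ are exactly those with $X_s(a)<\theta_a$.

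Let $s_n$ be the first time at which at most $n$ unhit arms remain in $A$, or the end of the game if that is earlier. Each round before $s_n$ has expected length at most $1/n$, so

$$\mathbb E\,s_n\le T/n.\tag{7}$$

Let $\mathcal Z$ be the family of sets attacked in the adversary's states, so $|\mathcal Z|\le2^S$. The exposure at time $s$ has the form

$$X=\sum_{Z\in\mathcal Z}x_Z\mathbb 1_Z,\qquad x_Z\ge0,\qquad\sum_Zx_Z=s.\tag{8}$$

The next lemma says that such a function cannot cross nearly all thresholds while sparing many arms. As in the margin bound of Schapire et al. [10], the proof samples from the combination (8) and takes a union bound over samples.

**Lemma 5.** *Let $\mathcal N$ be a fixed nonempty family of subsets of $[K]$. There is a function $\xi\ge0$ of the thresholds, with $\mathbb E\,\xi\le\ln(3|\mathcal N|)$, such that for all $N\in\mathcal N$, all $s\ge0$ and all $X$ of the form (8),*

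$$|\{a\in N:X(a)=0\}|\le11\Bigl(|\{a\in N:X(a)<\theta_a\}|+40(S+1)s+\xi\Bigr).$$

*Proof.* For a list $\mathbf Z\in\mathcal Z^m$ with $m\ge0$, let $Y(a)$ be the number of its entries containing $a$, and put $\varphi(a)=1+Y(a)/20$. Define

$$g(N,\mathbf Z)=\frac14\sum_{a\in N}e^{-\varphi(a)}-|\{a\in N:\theta_a>\varphi(a)\}|,$$

$$\xi=\ln\Bigl(1+\sum_{N\in\mathcal N}\sum_{m\ge0}\sum_{\mathbf Z\in\mathcal Z^m}2^{-m(S+1)}e^{g(N,\mathbf Z)}\Bigr).$$

By (1), $\mathbb E\,e^{g(N,\mathbf Z)}\le1$. Hence $\mathbb E\,e^\xi\le1+2|\mathcal N|$, and Jensen's inequality bounds $\mathbb E\,\xi$. For all $N$ and $\mathbf Z$ we have

$$g(N,\mathbf Z)\le m(S+1)+\xi.\tag{9}$$

Now fix the thresholds, $N$ and $X$. Form a random list by independently taking a Poisson($40x_Z$) number of copies of each $Z$. Its expected length is $40s$, and $Y(a)$ is Poisson with mean $40X(a)$. By Jensen's inequality, $\mathbb E\,e^{-\varphi(a)}\ge e^{-1-2X(a)}$.

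If $\theta_a>\varphi(a)$, then $\theta_a>X(a)$ or $\varphi(a)<X(a)$. The latter event requires $X(a)>1$ and $Y(a)<20X(a)$. For $X(a)>1$, the Poisson Chernoff bound shows that its probability is at most

$$e^{-5X(a)}\le\tfrac14e^{-1-2X(a)}.$$

So, in the expectation of $g$, each arm's term in the first sum pays for this event. An arm with $X(a)=0$ contributes $1/(4e)$ and has nothing to pay for. Averaging (9) gives

$$\frac1{4e}|\{a\in N:X(a)=0\}|-|\{a\in N:X(a)<\theta_a\}|\le40(S+1)s+\xi,$$

and $4e<11$. □

Our first player needs to know neither $S$ nor $T$.

**Theorem 6.** *Let the player sweep and then stick through $B$ in uniformly random order. Against every $S$-bit adversary, its expected loss is at most $K-cK/\sqrt{ST}$. If the adversary always satisfies $\boldsymbol\ell_1\le\dots\le\boldsymbol\ell_T$, its expected loss is at most $K-K/(4(S+2))$.*

*Proof.* If the sweep is completed, let $L$ be the number of arms not attacked during it. These all lie in $B$. Otherwise let $L=0$. In that case at most $|A|-1$ arms are hit, so (6) with $B'=B$ remains valid.

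We have $\mathbb E\sqrt{|B|+1}\ge\mathbb E(|B|+1)/\sqrt{K+1}\ge\sqrt K/2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\frac{|B|+1}{L+1}\ge\frac{\bigl(\mathbb E\sqrt{|B|+1}\bigr)^2}{\mathbb EL+1}\ge\frac K{4(\mathbb EL+1)}.$$

Apply Lemma 5 with $\mathcal N=\{[K]\}$ at time $s_n$, where $n=\sqrt{ST}$. By (7),

$$\mathbb EL\le11\bigl(n+40(S+1)T/n+\ln3\bigr)=O(\sqrt{ST}).\tag{10}$$

No arm is hit twice, so this proves the first claim.

For the second we use the subset avoidance argument of [3]. After a completed sweep, the set of arms never attacked is the complement of a member of $\mathcal Z\cup\{\emptyset\}$, and it lies in $B$. A fixed set of $l$ arms lies in $B$ with probability $2^{-l}$. Hence $\mathbb E\,2^L\le2^S+2\le2^{S+1}$, and so $\mathbb EL\le S+1$. □

The second player pays for a few repeated hits. Afterwards the adversary cannot be sure which arms it attacked during those rounds, and it has to stop early.

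**Theorem 7.** *If $T\ge K$ and $S\ge\lambda$, then $\Delta_I\ge cK^2/(S^2T)-1$.*

*Proof.* Let $\eta\le1/8$ be a small positive constant, to be fixed below. Put $n_k=2^k\sqrt{ST}$ and $L_k=ST/n_k$. If $n_1>\eta K/(32S)$, then $K^2/(S^2T)=O(K/\sqrt{ST})$ and Theorem 6 suffices. Otherwise $K\ge512$. Let $m\ge1$ be the largest integer with $n_m\le\eta K/(32S)$. Since $n_m\le T$, we have $L_k\ge S$ for all $k\le m$.

*The player.* First the player sweeps. Let $R_k$ be the set of arms of $A$ that were unhit at time $s_{n_k}$. These are the last $\min\{|A|,\lfloor n_k\rfloor\}$ arms hit, so the player knows them. For each *scale* $k\in[m]$, it forms $2\cdot3^{m-k}$ *batches*. Each is a list of $b_k=4^kS=n_k^2/T$ independent uniform samples from $R_k$. (If $A=\emptyset$, the batches are empty.)

The player sticks through the batches one after another, waiting for a new hit at each entry. Finally it sticks through $B$ in uniformly random order. The number of hits in the batches is at most

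$$\sum_{k=1}^m2\cdot3^{m-k}4^kS\le8n_m^2/T.\tag{11}$$

*Arms that a batch certainly spared.* For states $q,q'$ and $0\le\tau\le T$, consider all $\tau$-round paths from $q$ to $q'$, with arbitrary arms and positive transition probabilities. Let $N(q,q',\tau)$ be the set of arms attacked in no round of any such path. Let $\mathcal N$ be the family of these sets. Since $S\ge\lambda$, we have $\ln|\mathcal N|=O(S)$.

Let $\mathcal E$ be the event that the sweep and all batches are completed. On $\mathcal E$, let $\Lambda\subseteq B$ be the set of arms not attacked in the sweep. For a batch $\beta$, let $N_\beta\in\mathcal N$ be given by its duration and the states just before and just after it. Off $\mathcal E$, let these sets be empty.

The set $N_\beta$ contains no entry of $\beta$, because every entry is hit during the batch. Let $\beta$ have scale $k$, and condition on a completed sweep. For $y>0$, the probability that some $N\in\mathcal N$ with $|N\cap R_k|\ge y$ avoids all entries of $\beta$ is at most $|\mathcal N|e^{-yb_k/n_k}$. Integrating this tail bound gives

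$$\mathbb E|N_\beta\cap R_k|\le\frac{n_k}{b_k}(1+\ln|\mathcal N|)=O(L_k).$$

Lemma 5 at time $s_{n_k}$, together with (7) and $S\le L_k$, now gives $\mathbb E|N_\beta\cap\Lambda|=O(L_k)$.

Put $\Lambda_0=\Lambda$. For $k\in[m]$, let $\Lambda_k$ consist of the arms of $\Lambda$ that lie in $N_\beta$ for more than half of the batches of scale $k$. By averaging over those batches, and by (10) for $k=0$,

$$\mathbb E|\Lambda_k|=O(L_k)=O(2^{m-k}L_m)\qquad(0\le k\le m).$$

The constants here do not depend on $\eta$.

Let $d=\lfloor\eta K/L_m\rfloor\le K/8$, and let $B_d$ consist of the last $d$ arms in the order of $B$. Call the outcome *good* if

$$|B|\ge K/4,\qquad B_d\cap\Lambda_m=\emptyset,\qquad|B_d\cap\Lambda_{k-1}|\le3^{m-k}\quad\text{for all }k\in[m].$$

Given $B$, its order is independent of the sets $\Lambda_k$. If $|B|\ge K/4$, each arm of $B$ lies in $B_d$ with probability at most $4\eta/L_m$. By Markov's inequality, the outcome fails to be good with probability at most

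$$e^{-K/8}+O(\eta)\Bigl(1+\sum_{k=1}^m(2/3)^{m-k}\Bigr).$$

Fix $\eta$ so that this is at most $1/2$.

*Cutting and pasting.* We claim that in a good outcome there are at most $K-1-d$ hits outside the batches. Off $\mathcal E$ there are at most $|A|\le3K/4$, which suffices. So assume $\mathcal E$.

Assign each $a\in B_d\cap\Lambda$ to the least $k\ge1$ with $a\notin\Lambda_k$. Such a $k\le m$ exists, and $a\in\Lambda_{k-1}$. At most $3^{m-k}$ arms are assigned to scale $k$, and each lies outside $N_\beta$ for at least $3^{m-k}$ batches of that scale. We can therefore choose distinct batches $\beta(a)$ greedily so that $a\notin N_{\beta(a)}$.

In the actual run, replace the rounds of each batch $\beta(a)$ by a path that has the same length and end states and attacks $a$. The result is again a run, so it leaves some arm unattacked. This arm lies in $\Lambda$, since the sweep is unchanged, and by construction it is not in $B_d$. The final phase is also unchanged, so this arm of $B\setminus B_d$ is not attacked in the actual final phase. The player never passes it, which proves the claim.

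In every outcome there are at most $K-1$ hits outside the batches. By (11) and $\eta K/(64S)<n_m\le\eta K/(32S)$,

$$\Delta_I\ge\frac d2-\frac{8n_m^2}T\ge\frac{n_m}T\Bigl(\frac{\eta K}{2S}-8n_m\Bigr)-\frac12\ge\frac{\eta^2K^2}{256S^2T}-\frac12.\qquad\square$$

The third player knows the automaton, though not its state. It uses its hits to learn a large set of arms almost all of which have been attacked.

**Theorem 8.** *If $T\ge K$, then $\Delta_U\ge cK^2/(ST\ln K)-1$.*

*Proof.* Put $\sigma=\lceil50T/K\rceil$, $k=\lceil C\ln K\rceil$ and $\kappa=10k\sigma S=O(ST\ln K/K)$. We may assume $\kappa\le K/80$, since otherwise the claim is trivial for small $c$. In particular $K\ge40000$.

For a list of $k\sigma$ members of $\mathcal Z\cup\{\emptyset\}$, let $Y(a)$ count the entries containing $a$. As the list varies, let $\mathcal F$ be the family of sets $\{Y\ge k/12\}$ and $\mathcal G$ the family of sets $\{Y=0\}$. Each family has at most $e^{2k\sigma S}$ members.

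*The player.* The player stops the sweep after $\lceil K/4\rceil$ hits, if it has not ended sooner. Let $H$ be the set of arms hit. The player selects any $F\in\mathcal F$ with

$$|F\cap B|\ge\frac K{64},\qquad|F\cap G\cap H|\ge\frac{|F\cap G|}{68}-\kappa\quad\text{for all }G\in\mathcal G,\tag{12}$$

or $F=\emptyset$ if there is none. It then sticks through the unhit arms, with $F\cap B$ last in uniformly random order. No arm is hit twice.

*A likely event.* Consider the four conditions $\theta_a=0$ and $0<\theta_a\le x$ for $x\in\{1/200,1/16,1/8\}$. The first has probability $1/2$. The others have probability $(1-e^{-x})/2\le x/2$, which is at least $1/34$ for $x=1/16$.

Let $\Gamma$ range over $[K]$, the members of $\mathcal F$, and their intersections with members of $\mathcal G$. By (1) and a union bound, except with probability $24e^{4k\sigma S-\kappa}<0.06$, every such $\Gamma$ and every one of these conditions, of probability $\pi$ say, satisfy

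$$\pi|\Gamma|/2-\kappa\le|\{a\in\Gamma:a\text{ meets the condition}\}|\le2\pi|\Gamma|+\kappa.\tag{13}$$

Also $|A|\ge0.45K$, except with probability $e^{-K/200}$. In that case every round of the shortened sweep has at least $K/5$ unhit arms in $A$. Its expected duration is then at most $5T/K$, and exceeds $\sigma$ with probability at most $0.1$.

So with probability at least $1/2$, (13) holds, $|A|\ge0.45K$, and the duration is at most $\sigma$. Assume this. If the game ends before $\lceil K/4\rceil$ hits, the loss is at most $K/4$. Otherwise let $X$ be the final exposure of the sweep, so that $H=\{a:0<\theta_a\le X(a)\}$.

*A set satisfying (12) exists.* Draw $k\sigma$ entries independently, giving each $Z$ probability $x_Z/\sigma$ as in (8) and putting the remaining probability on $\emptyset$. Then $Y(a)$ is binomial with mean $kX(a)$. By Chernoff bounds and a union bound over the arms, some list gives $F^*\in\mathcal F$ and $G^*\in\mathcal G$ with

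$$\{X\ge1/8\}\subseteq F^*\subseteq\{X\ge1/16\},\qquad\{X=0\}\subseteq G^*\subseteq\{X\le1/200\}.$$

By (13), at most $K/8+\kappa$ arms have $0<\theta_a\le1/8$. All other arms of $H$ lie in $F^*$, so $|F^*|\ge K/8-\kappa$. Again by (13), $|F^*\cap B|\ge|F^*|/4-\kappa\ge K/64$. Every arm of $F^*$ with $0<\theta_a\le1/16$ lies in $H$, so (13) also gives the second part of (12) for $F^*$.

*Any set satisfying (12) works.* Every arm of $G^*\cap H$ has $0<\theta_a\le1/200$. For the selected $F$, (12) and (13) give

$$\frac{|F\cap G^*|}{68}-\kappa\le|F\cap G^*\cap H|\le\frac{|F\cap G^*|}{200}+\kappa.$$

Hence $|F\cap G^*|\le210\kappa$. All arms not attacked in the sweep lie in $G^*$. By (6), the conditional expected loss is at most $K-K/(64(210\kappa+1))$. The overall expected loss is therefore at most $K-\Omega(K/\kappa)$. □

**Corollary 9.** *If $T\ge48K$, $S\ge C\lambda^3$ and $ST\le cK^2$, then*

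$$\Delta_U=\tilde\Theta\!\left(\frac{K^2}{ST}\right),\qquad
\Delta_I=\tilde\Theta\!\left(\frac K{\sqrt{ST}}+\frac{K^2}{S^2T}\right),$$

*where $\tilde\Theta$ hides powers of $\log K$.*

*Proof.* Here $\lambda=O(\log K)$, and Theorem 6 gives $\Delta_U\ge\Delta_I\ge1$. So the terms $-1$ in the bounds from Theorems 6–8 cost at most a factor of two. The matching bounds are (5). □

**Corollary 10.** *Let $CK\le T\le K^2/\log K$. If $S\le cK^2/T$, then $\Delta_U\ge\Delta_I\ge1$. If $S\ge C(K^2/T)\log K$, then $\Delta_I\le\Delta_U=O(K/T)$.*

*Proof.* Use Theorem 6 and (4). □

## 6 Concluding Remark

For $CK\le T\le K^2/\log K$, an adversary needs about $K^2/T$ bits to come within one of the loss $K-1$, whether or not it knows the player. With $T=K^{3/2}$, for instance, $c\sqrt K$ bits leave a deficit of at least $1$, while $C\sqrt K\log K$ bits leave $O(1/\sqrt K)$. We have not determined whether the factor $\log K$ at this threshold is necessary. Corollary 9 also leaves open the case of fewer than $C\log^3T$ bits, which includes adversaries that cannot count to $K$.
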